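\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vB}{\boldsymbol{B}}
\newcommand{\vS}{\boldsymbol{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rate}{\mathsf{R}}
\newcommand{\rbmd}{\mathsf{R}_{\textnormal{BMD}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\ent}{\mathbb{H}}

\title{A Short Proof of Achievability for\\ Shaped Bit-Metric Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of B\"ocherer's theorem that bit-metric decoding (BMD) achieves the rate $[\ent(\vB)-\sum_{i=1}^m\ent(B_i|Y)]^+$ on a memoryless channel with $m$-bit input labels. The bit-levels may be dependent, the input distribution may have zeros, and the output alphabet is arbitrary. The code words are chosen as random permutations of a single iid word. The analysis then consists of the weak law of large numbers for iid variables, Markov's inequality, and a count of the types. It requires no typicality lemma, no estimate of the size of a type class, and no earlier coding theorem. For the same channels, the argument also yields the LM rate.
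\end{abstract}

\section{Introduction}

In bit-interleaved coded modulation \cite{zehavi,caire}, each channel input carries a label $\vB=(B_1,\dotsc,B_m)$ of $m$ bits. The receiver scores each bit-level against the channel output $Y$ separately and multiplies the scores. This is known as \emph{bit-metric decoding} (BMD). For a label distribution $P_{\vB}$, the rate of interest is
\begin{align}
\rbmd(P_{\vB}):=\Bigl[\ent(\vB)-\sum_{i=1}^m\ent(B_i|Y)\Bigr]^+\label{eq:rate}
\end{align}
with entropy $\ent$ measured in bits and $[t]^+:=\max\{0,t\}$.

For independent bit-levels, achievability of \eqref{eq:rate} is due to Martinez \emph{et al.} \cite{martinez} in the uniform case and to Guill\'en i F\`abregas and Martinez \cite{guillen} in the non-uniform case. B\"ocherer \cite{isit}, \cite[Theorem~1]{source} extended it to dependent bit-levels. He treats finite output alphabets by letter typicality. He deduces the general case from the achievability of the \emph{LM rate} of mismatched decoding \cite{hui,graph}, in the form proved by Ganti, Lapidoth, and Telatar \cite{ganti}. He later gave a direct proof for a layered shaping scheme \cite{layered}, and G\"ultekin, Alvarado, and Willems \cite{gultekin} treated probabilistic amplitude shaping by a variant of weak typicality. The shortest earlier routes that we know are \cite{layered} and the dual analysis of constant-composition codes presented by Scarlett \emph{et al.} \cite[Sec.~2.6]{survey}. These two are also the closest to our argument.

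Our contribution is a simpler proof of the theorem. We draw one word with independent and identically distributed (iid) letters, and we obtain every code word by shuffling it. The transmitted word is then exactly iid, and at the same time the code has exactly constant composition. For this ensemble, the mean normalized metric of a wrong code word is at most the number of types, which is polynomial in the block length. This one estimate replaces the steps that earlier proofs spend on controlling the composition of the code words.

Sec.~\ref{sec:main} contains the theorem and the idea of the proof. Sec.~\ref{sec:lm} compares the proof with earlier ones and extends it to other metrics, Sec.~\ref{sec:awgn} treats a power constraint, and Sec.~\ref{sec:conclusions} concludes. The complete proof of the theorem is Appendix~\ref{app:main}, which needs only the definitions at the start of Sec.~\ref{sec:main}.

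\section{Main Result}
\label{sec:main}

Fix a distribution $P_{\vB}$ on $\{0,1\}^m$ with support $\cX$, and a memoryless channel with outputs in an arbitrary measurable space. We describe the channel by densities $p_{Y|\vB}(\cdot|\vb)$. These always exist, for instance with respect to the sum of the $2^m$ output distributions.

A word $\vb^n=(\vb_1,\dotsc,\vb_n)$ has letters $\vb_j=(b_{1j},\dotsc,b_{mj})$ and bit-levels $b_i^n=(b_{i1},\dotsc,b_{in})$. Its \emph{type} is the empirical distribution of its letters, and its \emph{type class} $\cT(\vb^n)$ is the set of words obtained by reordering its letters. A codebook is a list of words, one for each of a set of equally likely messages.

As in \cite{source}, a \emph{bit-metric decoder} observes $y^n$ and selects the message whose code word maximizes
\begin{align}
q(y^n,\vb^n)=\prod_{i=1}^m q_i(y^n,b_i^n)\label{eq:decoder}
\end{align}
where $q_i$ may use the joint distribution of $(B_i,Y)$ but no other knowledge of $P_{\vB}p_{Y|\vB}$. We count ties as errors. Our choice is
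\begin{align}
q_i(y^n,b_i^n)=\prod_{j=1}^n P_{B_i|Y}(b_{ij}|y_j)\label{eq:metric}
\end{align}
with $P_{B_i|Y}(\cdot|y):=1/2$ when $p_Y(y)=0$.

\begin{theorem}\label{thm:main}
Consider any $P_{\vB}$ on $\{0,1\}^m$ and any memoryless channel $p_{Y|\vB}$. Suppose $0<R<\rbmd(P_{\vB})$ and $0<\epsilon<1$. For all sufficiently large $n$, there is a codebook of $\lceil 2^{nR}\rceil$ words in $\cX^n$ such that
\begin{enumerate}
\item the bit-metric decoder \eqref{eq:decoder}, \eqref{eq:metric} has average error probability less than $\epsilon$;
\item all code words have the same type $\tau$, and $|\tau(\va)-P_{\vB}(\va)|\leq\epsilon P_{\vB}(\va)$ for all $\va$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Rate zero is achieved with a single code word, so statement 1) gives \cite[Theorem~1]{source} in full. Statement 2) records that the code is shaped according to $P_{\vB}$.

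\begin{remark}
The usual expurgation gives a small maximal error probability. For $\epsilon<1/2$, more than half of the messages have error probability below $2\epsilon$. Their code words are distinct, because a repeated word always causes an error. Deleting the other messages creates no new errors and lowers the rate by at most $1/n$.
\end{remark}

\subsection{The Size of a Type Class Is Not Needed}

Suppose $\vb^n$ is sent, and divide the metric of every code word by $P_{\vB}^n(\vb^n)$. This does not affect the decision. The metric $q(y^n,\cdot)$ sums to one, so a random reordering of $\vb^n$ has mean normalized metric at most
\begin{align}
\frac{1}{P_{\vB}^n(\vb^n)\,|\cT(\vb^n)|}.\label{eq:idea}
\end{align}
For a fixed type, bounding \eqref{eq:idea} requires an estimate of a multinomial coefficient. If $\vb^n$ is instead drawn from $P_{\vB}^n$, then averaging cancels the factor $P_{\vB}^n(\vb^n)$, and each type class contributes exactly one, whatever its size.

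\subsection{Independent Code Words Do Not Give This Bound}

Take $m=1$, $P_B(0)=3/4$, and a channel with constant output. Then $q(y^n,b^n)=P_B^n(b^n)$. If the code words are permutations of each other, every normalized metric equals one. If they are drawn independently from $P_B^n$, a wrong code word has mean normalized metric
\begin{align}
\Bigl(\E[P_B(B)]\cdot\E[1/P_B(B)]\Bigr)^n=\Bigl(\frac58\cdot2\Bigr)^n=\Bigl(\frac54\Bigr)^n.
\end{align}
The exponential growth comes from wrong code words that are much more probable than the transmitted one. Shuffling rules out such words.

\section{Earlier Proofs and the LM Rate}
\label{sec:lm}

\subsection{Random Coding Arguments}

Table~\ref{tab:steps} lists what the different proofs use besides a law of large numbers and a Markov or union bound.

\begin{table}[ht]
\caption{Additional steps in proofs that \eqref{eq:rate} is achievable}
\label{tab:steps}
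\centering
\begin{tabular}{p{0.31\textwidth}p{0.61\textwidth}}
\toprule
Approach & Additional steps\\
\midrule
Typicality, finite outputs \cite{source} & Four typicality lemmas; a second code word index; an encoding error event.\\[3pt]
LM rate with an auxiliary cost \cite{source,ganti,scarlett} & A cost function and a tolerance; removing, or conditioning away, the words outside the tolerance; a bound on the fraction that remains; evaluation of the LM expression.\\[3pt]
Layered shaping \cite{layered} & A second code word index; an encoding error event; a lower bound on the size of the typical set; splitting the log-metric by input letter.\\[3pt]
Fixed composition \cite[Sec.~2.6]{survey} & Types that approximate $P_{\vB}$; a lower bound on the size or probability of their classes; concentration for terms that are not identically distributed; a limit in the type.\\[3pt]
This paper & The counting identity \eqref{eq:count}.\\
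\bottomrule
\end{tabular}
\end{table}

Several of our ingredients are known. Splitting the error event at a threshold goes back to Shannon \cite{shannon}. Markov's inequality is applied to the metrics of wrong code words in \cite{scarlett,layered,survey}, and \cite{layered} reads the normalized metric as a posterior distribution. That factors depending only on the input letters cancel on a constant-composition code is the basis of the dual derivation of the LM rate \cite[Sec.~2.6]{survey}. The polynomial bound on the number of types is standard, as is paying this factor to pass to a single composition \cite{ck}.

Given its type, our ensemble is the constant-composition ensemble of \cite{hui,graph}. What we add is to draw that type at random, as the type of an iid word, and to average \eqref{eq:idea} over it. This removes all four steps in the fourth row of the table. We are not aware of an earlier proof of \eqref{eq:rate} or of the LM rate that proceeds in this way.

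\subsection{Other Metrics}

The decoder in \cite[Lemma~1]{source} uses bit likelihoods rather than bit posteriors. Our proof covers that decoder, and it also gives the LM bound that is cited there. Let $g(y,\vb)\in[0,\infty)$ be a measurable metric, let $s>0$, and let $r\colon\cX\to(0,\infty)$. With $0/0:=0$, put
\begin{align}
L(y,\vb):=\frac{g(y,\vb)^s\,r(\vb)}{\sum_{\va\in\cX}P_{\vB}(\va)\,g(y,\va)^s\,r(\va)},\qquad
\rate(g,s,r):=\E[\log_2L(Y,\vB)].\label{eq:lm}
\end{align}
Since $L(y,\vb)\leq1/P_{\vB}(\vb)$, the expectation exists in $[-\infty,\infty)$. The LM rate is the supremum of $[\rate(g,s,r)]^+$ over $s$ and $r$.

\begin{lemma}\label{lem:lm}
For any $P_{\vB}$ on $\{0,1\}^m$ and any memoryless channel, the following hold.
\begin{enumerate}
\item The error probability of the codebook in Theorem~\ref{thm:main} does not change when \eqref{eq:metric} is replaced by $\prod_{j=1}^np_{Y|B_i}(y_j|b_{ij})$.
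\item For $g,s,r$ as above, Theorem~\ref{thm:main} holds with $\rate(g,s,r)$ in place of $\rbmd(P_{\vB})$ for the decoder that maximizes $\prod_{j=1}^ng(y_j,\vb_j)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lm}.
\end{IEEEproof}

\section{Power Constraint for the AWGN Channel}
\label{sec:awgn}

The application in \cite{source} is amplitude shift keying on the additive white Gaussian noise (AWGN) channel. The label $\vb$ selects a real signal point $x_{\vb}$, and $P_{\vB}$ obeys $\E[x_{\vB}^2]\leq\mathsf{P}$. By statement 2) of Theorem~\ref{thm:main}, every code word has power at most $(1+\epsilon)\mathsf{P}$.

The factor $1+\epsilon$ can be removed. In Appendix~\ref{app:main}, all code words have the same power as the iid word that is shuffled. Let $\mathcal{A}$ be the event that this power is at most $\E[x_{\vB}^2]$. If $x_{\vb}^2$ is constant on $\cX$, then $\Pr[\mathcal{A}]=1$. Otherwise $\Pr[\mathcal{A}]\to1/2$ by the central limit theorem. The non-negative variable $V$ in the last step of Appendix~\ref{app:main} therefore satisfies
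\begin{align}
\E[V|\mathcal{A}]\leq\E[V]/\Pr[\mathcal{A}]\to0.
\end{align}
The codebook can thus be selected within $\mathcal{A}$, and then every code word has power at most $\mathsf{P}$.

\section{Conclusions}
\label{sec:conclusions}

Shuffling one iid word gives a codebook with iid marginals and constant composition. With it, achievability of \eqref{eq:rate} on memoryless channels follows from a threshold argument and a count of the types.

Our decoder searches the codebook that the transmitter uses, as does the decoder in the general proof of \cite[Theorem~1]{source}. Decoders that also search words which are never sent raise a further question, which is not part of that theorem and which we have not treated. For this, see \cite[Remark~1]{source} and \cite{layered,merhav}.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use two sums. The metric \eqref{eq:decoder}, \eqref{eq:metric} is a product of distributions on single bits, so for every $y^n$,
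\begin{align}
\sum_{\vb^n\in\cX^n}q(y^n,\vb^n)\leq1.\label{eq:sum}
\end{align}
The type classes partition $\cX^n$, and each is specified by $2^m$ letter counts in $\{0,\dotsc,n\}$, so
\begin{align}
\sum_{\vb^n\in\cX^n}\frac{1}{|\cT(\vb^n)|}=\text{number of type classes}\leq(n+1)^{2^m}.\label{eq:count}
\end{align}

\emph{Code Construction:} Draw one word $\vS^n\sim P_{\vB}^n$. For $w=1,\dotsc,\lceil2^{nR}\rceil$, form the code word $\vB^n(w)$ by applying a uniformly random permutation to the $n$ letters of $\vS^n$. The permutations and $\vS^n$ are mutually independent.

\emph{Analysis:} By symmetry, we may assume that $\vB^n:=\vB^n(1)$ is sent. Let $Y^n$ be the channel output, fix $R'$ with $R<R'<\rbmd(P_{\vB})$, and define
\begin{align}
Z_w:=\frac{q(Y^n,\vB^n(w))}{P_{\vB}^n(\vB^n)}.
\end{align}
An error means that $Z_w\geq Z_1$ for some $w\neq1$. It therefore implies one of the events
\begin{align}
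\cE_1:=\bigl\{Z_1\leq2^{nR'}\bigr\},\qquad
\cE_2:=\Bigl\{\sum_{w\neq1}Z_w>2^{nR'}\Bigr\}.
\end{align}

\emph{First error event:} An independently permuted iid word is still iid, so the pairs $(\vB_j,Y_j)$ are iid with distribution $P_{\vB}p_{Y|\vB}$. Hence
\begin{align}
\log_2Z_1=\sum_{j=1}^n\Bigl[\log_2\frac{1}{P_{\vB}(\vB_j)}-\sum_{i=1}^m\log_2\frac{1}{P_{B_i|Y}(B_{ij}|Y_j)}\Bigr]\label{eq:lln}
\end{align}
is a sum of iid terms. Each logarithm on the right is non-negative with finite mean, and each bracket has mean $\ent(\vB)-\sum_i\ent(B_i|Y)>R'$. The weak law of large numbers gives $\Pr[\cE_1]\to0$.

\emph{Second error event:} For $w\neq1$, the $w$th permutation is independent of $(\vS^n,\vB^n,Y^n)$, and $\cT(\vS^n)=\cT(\vB^n)$. Given $\vB^n$ and $Y^n$, the word $\vB^n(w)$ is therefore uniform on $\cT(\vB^n)$, and by \eqref{eq:sum} its metric has conditional mean at most $1/|\cT(\vB^n)|$. Averaging over $\vB^n$ and using \eqref{eq:count}, we get
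\begin{align}
\E[Z_w]\leq\sum_{\vb^n\in\cX^n}P_{\vB}^n(\vb^n)\,\frac{1}{P_{\vB}^n(\vb^n)\,|\cT(\vb^n)|}\leq(n+1)^{2^m}.
\end{align}
There are at most $2^{nR}$ indices $w\neq1$, so Markov's inequality gives
\begin{align}
\Pr[\cE_2]\leq(n+1)^{2^m}2^{-n(R'-R)}\to0.
\end{align}
The error probability averaged over the ensemble thus tends to zero, which proves achievability.

\emph{Code Selection:} To obtain statement 2) as well, let $V$ be the average error probability of the drawn codebook if the type of $\vS^n$ satisfies the inequalities in 2), and let $V:=1$ otherwise. By the weak law for the letter frequencies of $\vS^n$, the second case has vanishing probability, so $\E[V]\to0$. For every large $n$, some codebook has $V<\epsilon$, and it satisfies both statements. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:lm}}
\label{app:lm}

1) The code words lie in $\cX^n$, so all $P_{B_i}(b_{ij})$ are positive, and with probability one so are all $p_Y(y_j)$. By Bayes' rule,
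\begin{align}
\prod_{j=1}^np_{Y|B_i}(y_j|b_{ij})=q_i(y^n,b_i^n)\prod_{j=1}^n\frac{p_Y(y_j)}{P_{B_i}(b_{ij})}.
\end{align}
The last product is positive, and it is the same for all code words because they have the same type. The two decoders therefore rank the code words identically.

2) Repeat Appendix~\ref{app:main} with $0<R<R'<\rate(g,s,r)$ and the metric
\begin{align}
q(y^n,\vb^n):=\prod_{j=1}^nP_{\vB}(\vb_j)L(y_j,\vb_j).
\end{align}
The metric enters that proof only through \eqref{eq:sum} and \eqref{eq:lln}. Inequality \eqref{eq:sum} holds by \eqref{eq:lm}. The terms in \eqref{eq:lln} become $\log_2L(Y_j,\vB_j)$. They are iid, bounded above, and have mean $\rate(g,s,r)>R'$, so the weak law applies. This gives the conclusions of the theorem for the metric $q$.

Suppose now that the transmitted word is the unique maximizer of $q(y^n,\cdot)$ in the codebook. Its metric is then positive, so the denominator in \eqref{eq:lm} is positive at every $y_j$. Since the code words have the same type, they all satisfy
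\begin{align}
q(y^n,\vb^n)=c\cdot\Bigl(\prod_{j=1}^ng(y_j,\vb_j)\Bigr)^s
\end{align}
with a common factor $c>0$. Hence the decoder with metric $g$ is correct whenever the decoder with metric $q$ is correct. \hfill$\blacksquare$

\end{document}
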